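\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Alt}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{When is robustness free in generalized linear models?\\ A fourth-power threshold for alternatives of any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign-flipping score tests protect against misspecified variances in generalized linear models. For a parameter of fixed dimension they keep the local power of the parametric score test. We show that every parametric test has such a robust counterpart, whatever its statistic and whatever the dimension of the tested parameter. The working model has a given dispersion, means in a compact interval and a fixed number of nuisance covariates with vanishing leverages. The robust test is randomized. It keeps its level in finite samples under independent symmetric errors, and asymptotically under martingale-difference errors with bounded conditional moments of some order above two. Under the working model it asymptotically loses no power, uniformly over the alternatives whose effects $\theta_i$ on the means satisfy $\sum_i\theta_i^4\le\delta_n$, for any $\delta_n\to0$. Unless the response takes only two values, $\delta_n$ cannot be replaced by a positive constant. We also give a version for the normal model with unknown variance. The main result is an existence theorem, proved by an explicit construction for each prior and a minimax argument.
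\end{abstract}

\section{Introduction}

This paper is about the price of robustness when testing in a generalized linear model (GLM). A parametric test relies on the assumed distribution of the response, and its level can be far off when the data are overdispersed or heteroscedastic. A robust test should keep its level whenever the mean is modelled correctly. We ask how much power must be given up for this protection if the parametric model was right after all.

\citet{hemerik2020} gave an answer for the score test. They calibrate it by randomly changing the signs of the score contributions. With known nuisance parameters this is valid in finite samples for symmetric contributions, and asymptotically for contributions with mean zero. With estimated nuisance parameters they flip effective scores, and the resulting test is asymptotically equivalent to the parametric one. \citet{desantis2025} proved that this test stays asymptotically valid under general variance misspecification. \citet{ai2026} obtain similar guarantees with studentized permutations; see also \citet{kline2012}. Thus robustness costs nothing to first order, for the score statistic and a tested parameter of fixed dimension.

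The test of \citet{hemerik2020} is also intended for high-dimensional parameters, which their theory does not cover. In high dimensions there is no single parametric test to compare with. Quadratic statistics suit dense alternatives \citep{goeman2006,guo2016}, maxima and higher criticism suit sparse ones \citep{ingster2010,arias2011}, and every prior on the coefficients has its own most powerful test. Robust calibrations have been developed for particular classes of statistics, for instance by the multiplier bootstrap \citep{cck2013}. To our knowledge it has not been determined when the power of an arbitrary parametric test can be attained robustly.

We answer this question for a working model with given dispersion, means in a compact interval and a fixed number of nuisance covariates with small leverages. Let $\theta_i$ be the part of the $i$-th mean that the null model does not explain. We prove that every parametric test has a robust counterpart with asymptotically at least the same power, uniformly over all alternatives with
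\[
\sum_{i=1}^n\theta_i^4\le\delta_n,\qquad \delta_n\to0 .
\]
Nothing is assumed about the test statistic or the tested covariates. The counterpart has both guarantees of the basic sign-flipping test, now with unknown nuisance parameters. It is valid in finite samples under symmetry, and asymptotically for mean-zero errors with bounded moments of some order above two. For responses with more than two values, the conclusion is false if $\delta_n$ does not tend to zero. For effects of equal size the threshold is therefore $n^{-1/4}$, far beyond the contiguous scale $n^{-1/2}$.

The basic building block is a sum of clipped score contributions, in which the covariate of each observation is computed from the earlier responses. The covariates are chosen so that the sum tracks the conditional rejection probability of a target test. This device has several sources. Replicating a payoff by predictable bets is classical in mathematical finance and game-theoretic probability \citep{follmer1999,shafer2001}. \citet{koning2025} use conditional rejection probabilities to make a test sequential, keeping the null hypothesis unchanged. Odd bets are a standard tool for testing symmetry \citep{ramdas2023}. For a single mean, finite-sample valid tests with Gaussian efficiency are studied by \citet{martinez2026} and \citet{zhu2026}. The new step here is Proposition~\ref{prop:lr}. It shows that a smoothed likelihood ratio test can be replicated in this way for \emph{every} prior in the above range, with an error bound that involves neither $n$ nor the dimension.

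Section~\ref{sec:known} introduces the basic test for a known null mean. Section~\ref{sec:unknown} contains the main theorem. Section~\ref{sec:high} discusses high-dimensional alternatives and shows that the threshold is sharp. The proofs are collected in two appendices.

\section{Known nuisance parameters}\label{sec:known}

We observe $Y=(Y_1,\dots,Y_n)$, and covariates are treated as fixed. In the working model the $Y_i$ are independent, with means $m_i$ satisfying $g(m_i)=x_i'\beta+z_i'\gamma$. Here $\beta\in\R^d$ is the parameter of interest and $\gamma\in\R^k$ is a nuisance parameter. We test $H_0:\beta=\beta_0$.

\begin{assumption}\label{as}
The working distributions $P_m$ form a non-degenerate natural exponential family with densities $\exp\{\lambda y-\kappa(\lambda)\}$, where $\lambda$ lies in the interior of the natural parameter space. They are indexed by their mean $m$ and have variance $v(m)$. The means lie in a compact interval $I$, on which $g$ has a continuous positive derivative. The $n\times k$ matrix $Z$ with rows $z_i'$ has orthonormal columns.
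\end{assumption}

This assumption is in force throughout. It covers Poisson and binomial models, and normal, gamma and negative binomial models with a given dispersion. Orthonormality is only a choice of basis, under which $\|z_i\|^2$ is the leverage of observation $i$. The norm $\|\cdot\|$ is Euclidean. The letter $K$ denotes positive constants that depend only on the family, $I$, $g$ and $k$, and that may change between occurrences.

For $m\in I^n$ we write $P_m$ for the product distribution and $\E_m$ for its expectation. The set of null means is
\[
\M=\{\mu\in I^n:\ g(\mu_i)=x_i'\beta_0+z_i'\gamma\ \text{ for all $i$, for some }\gamma\in\R^k\}.
\]
A test is a Borel function from $\R^n$ to $[0,1]$, whose value is the probability of rejecting. We fix $\alpha\in(0,1)$.

\subsection{Misspecification}

The true distribution $P$ of $Y$ may be any distribution on $\R^n$. Let $\F_i$ be the $\sigma$-field generated by $Y_1,\dots,Y_i$, and write $[u]_c=\max\{-c,\min(u,c)\}$. For $\mu\in\M$ and $b\ge1$, put $\varepsilon_i=Y_i-\mu_i$ and
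\[
\tau_b(P,\mu)=\max_{i}\ \sup_{c\ge b}\ \operatorname*{ess\,sup}\ c\,\big|\E_P([\varepsilon_i]_c\mid\F_{i-1})\big| .
\]
This number measures how far clipping moves the errors away from having mean zero. All our bounds on the level depend on $P$ only through $\tau_b$. There are three main cases, each understood conditionally on $\F_{i-1}$.
\begin{enumerate}
\item If every $\varepsilon_i$ is symmetric about $0$, then $\tau_b=0$. No moments are needed.
\item If every $\varepsilon_i$ has mean $0$ and $|\varepsilon_i|\le b$, then $\tau_b=0$.
\item If every $\varepsilon_i$ has mean $0$ and absolute moment of order $2+s$ at most $L$, where $s>0$, then $\tau_b\le Lb^{-s}$. This follows from $c\,|u-[u]_c|\le |u|^{2+s}c^{-s}$.
\end{enumerate}
None of these cases imposes a relation between the variances and the means or covariates.

\subsection{Basic test}

A \emph{$(b,B)$-strategy} is a sequence $h_1,\dots,h_n$ in which $h_i$ is a Borel function of $Y_1,\dots,Y_{i-1}$, such that always $|h_i|\le1/b$ and $\sum_ih_i^2\le B$. Its clipped score and sum of squares, centred at $\mu$, are
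\[
S_i=\sum_{j\le i}[h_j(Y_j-\mu_j)]_1,\qquad V_i=\sum_{j\le i}[h_j(Y_j-\mu_j)]_1^2 .
\]

Fix $\mu\in\M$ and a target test $f$ with $\E_\mu f\le\alpha$. Choose $\eta\in(0,1)$ and $b,H\ge1$. Put
\[
e_i=\frac{Y_i-\mu_i}{v(\mu_i)^{1/2}},\qquad c_i=\E_\mu(fe_i\mid\F_{i-1}),\qquad h_i=\frac{c_i}{\eta\, v(\mu_i)^{1/2}} .
\]
Replace $h_i$ by $0$ from the first index at which $|h_i|>1/b$ or $\sum_{j\le i}c_j^2>H$ onwards. This gives a $(b,KH/\eta^2)$-strategy. Let
\[
W_i=\alpha+2\eta+\eta S_i ,
\]
and let $T$ be the first $i$ with $W_i<\eta$, or $T=n$ if there is none. The \emph{basic test} is $\psi=\min(W_T,1)$.

The basic test follows $f$ closely if $f$ is nearly linear in each response separately. Let $\E^{(i)}$ denote integration over $y_i$ with respect to $P_{\mu_i}$, with the other coordinates fixed. Define
\[
D_i(u)=\{\E^{(i)}(ue_i)\}^4+\E^{(i)}\big\{u-\E^{(i)}u-e_i\E^{(i)}(ue_i)\big\}^2,
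\qquad D_\mu(f)=\sum_{i=1}^n\E_\mu D_i(f).
\]
So $D_i(u)$ is the fourth power of the slope plus the residual variance, in the regression of $u$ on $e_i$.

\begin{theorem}\label{thm:basic}
For every distribution $P$ and every $\tilde\mu\in\M$, the basic test satisfies
\begin{equation}\label{eq:basiclevel}
\E_P\psi\le\alpha+2\eta+KH\eta^{-1}\tau_b(P,\tilde\mu)+KH^{1/2}\|\tilde\mu-\mu\| .
\end{equation}
Moreover,
\begin{equation}\label{eq:basicrep}
P_\mu(\psi<f)\le2^{1-2H}+Kb^4\eta^{-4}D_\mu(f).
\end{equation}
\end{theorem}

With known nuisance parameters we take $\tilde\mu=\mu$, and the last term of \eqref{eq:basiclevel} disappears.

\subsection{Likelihood ratio tests}

We call a distribution $Q$ \emph{$\delta$-close to $\mu$} if $Q=\int P_m\,\pi(dm)$ for a prior $\pi$ concentrated on $\{m\in I^n:\sum_i(m_i-\mu_i)^4\le\delta\}$. The prior is otherwise arbitrary.

\begin{proposition}\label{prop:lr}
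There is a $\delta_0>0$, depending only on the family and $I$, for which the following holds. Let $Q$ and $\bar Q$ be $\delta$-close to $\mu$, where $\delta\le\delta_0$, with densities $q$ and $\bar q$ relative to $P_\mu$. Let $c,\omega>0$ satisfy $c\bar q\ge\omega$, and let $F:[0,1]\to[0,1]$ be twice continuously differentiable. Then
\[
f=F\Big(\frac{q}{q+c\bar q}\Big)\quad\text{satisfies}\quad D_\mu(f)\le K_F\,\frac{1+c}{\omega}\,\delta ,
\]
where $K_F$ depends only on $F$, the family and $I$.
\end{proposition}

If $\bar Q=P_\mu$, $\omega=c$ and $F$ is a smoothed step at $1/2$, then $f$ is a smoothed Neyman--Pearson test with critical value $c$. The reason for the bound is that the score of an exponential family is linear in the response. As a function of one $y_i$, the likelihood ratio is therefore linear up to a relative error of order $\theta_i^2$, however complicated the prior is.

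\section{Unknown nuisance parameters and arbitrary tests}\label{sec:unknown}

We compare power over the alternatives
\[
\Alt(\delta)=\Big\{m=\mu+\theta\in I^n:\ \mu\in\M,\ \ Z'\theta=0,\ \ \sum_{i=1}^n\theta_i^4\le\delta\Big\}.
\]
The equation $Z'\theta=0$ determines $\mu$ from $m$, and we call $\mu$ the \emph{null part} of $m$. For the canonical link it is the population version of the maximum likelihood fit under $H_0$. The vector $m$ need not be generated by any particular set of covariates, so $d$ plays no role.

\subsection{Main result}

\begin{theorem}\label{thm:main}
For every $\eta>0$ there is an $A<\infty$ such that, for every $b\ge1$, there is a $\delta>0$ with the following property. Suppose that $\max_i\|z_i\|^2\le\delta$, and let $\phi$ be any test with $\E_\mu\phi\le\alpha$ for all $\mu\in\M$. Then there is a test $\psi$ such that
\begin{align}
\E_P\psi&\le\alpha+A\,\tau_b(P,\mu)&&\text{for every distribution $P$ and every }\mu\in\M,\label{eq:level}\\
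\E_m\psi&\ge\E_m\phi-\eta&&\text{for every }m\in\Alt(\delta).\label{eq:power}
\end{align}
The constant $A$ depends only on $\alpha$, $\eta$, the family, $I$, $g$ and $k$. The constant $\delta$ depends only on these and on $b$.
\end{theorem}

\begin{corollary}\label{cor}
Let $n\to\infty$ with $k$ fixed, $\max_i\|z_i\|\to0$ and $\delta_n\to0$. Let $\phi_n$ be any tests with $\limsup_n\sup_{\mu\in\M}\E_\mu\phi_n\le\alpha$. Then there are tests $\psi_n$ and numbers $b_n\to\infty$ with the following properties.
\begin{enumerate}
\item[(a)] For every $n$ and $\mu\in\M$, we have $\E_P\psi_n\le\alpha$ if, given $\F_{i-1}$, each $\varepsilon_i$ either is symmetric about $0$, or has mean $0$ and is bounded by $b_n$.
\item[(b)] For all $s,L>0$, we have $\limsup_n\sup_P\E_P\psi_n\le\alpha$. The supremum is over all $P$ for which, for some $\mu\in\M$ and all $i$, $\E_P(\varepsilon_i\mid\F_{i-1})=0$ and $\E_P(|\varepsilon_i|^{2+s}\mid\F_{i-1})\le L$.
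\item[(c)] $\limsup_n\sup_{m\in\Alt(\delta_n)}(\E_m\phi_n-\E_m\psi_n)\le0$.
\end{enumerate}
\end{corollary}

The construction does not apply the basic test to $\phi$ itself, because $D_\mu(\phi)$ may be large. We first fix a prior on the alternatives and cut the nuisance space into cells. Within a cell we replace $\phi$ by a smoothed likelihood ratio test against a least favourable mixture of null distributions. Proposition~\ref{prop:lr} applies to this test, so the basic test can follow it at every point of a grid of nuisance values.

Further clipped scores deal with distant nuisance values, and with the part of the alternative that is not contiguous to the null. We reject only if all nuisance values are rejected, in the spirit of \citet{berger1994}. Finally, a minimax argument removes the prior.

\subsection{Connection with sign flipping}

Fix $\varepsilon\in\R^n$ and $\mu\in\M$, and apply \eqref{eq:level} to the uniform distribution on the sign changes of $\varepsilon$. Since $\tau_b=0$, we obtain
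\[
2^{-n}\sum_{s\in\{-1,1\}^n}\psi(\mu_1+s_1\varepsilon_1,\dots,\mu_n+s_n\varepsilon_n)\le\alpha .
\]
Thus $\psi$ is a valid sign-flipping test around every null mean at once. In \citet{hemerik2020} and \citet{desantis2025}, validity with estimated nuisance parameters is only asymptotic, even for symmetric errors. Part (a) of Corollary~\ref{cor} shows that the finite-sample guarantee can be kept at no asymptotic cost, also for nonlinear links.

\subsection{Normal model with unknown variance}

The level of $\psi$ does not depend on the working dispersion being correct, but the power comparison does. In the normal model this restriction can be removed. Write $\E_{m,\sigma}$ for expectation under independent $N(m_i,\sigma^2)$ responses, and let $\Sigma\subset(0,\infty)$ be a compact interval. Constants may now also depend on $\Sigma$.

\begin{theorem}\label{thm:sigma}
For every $\eta>0$ there is an $A<\infty$ such that, for every $b\ge1$, there is a $\delta>0$ with the following property. Suppose that $n\ge1/\delta$ and $\max_i\|z_i\|^2\le\delta$. Let $\phi$ be a test with $\E_{\mu,\sigma}\phi\le\alpha$ for all $\mu\in\M$ and $\sigma\in\Sigma$. Then there is a test $\psi$ that satisfies \eqref{eq:level} whenever the $Y_i$ are independent under $P$, and for which
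\begin{equation}\label{eq:sigma}
\E_{m,\sigma}\psi\ge\min\big\{\E_{m,\tilde\sigma}\phi:\ \tilde\sigma\in\Sigma,\ |\tilde\sigma-\sigma|\le An^{-1/2}\big\}-\eta
\end{equation}
for all $m\in\Alt(\delta)$ and $\sigma\in\Sigma$.
\end{theorem}

The minimum is harmless for scale-invariant tests such as the $F$-test. Suppose that $\phi(\mu+cu)=\phi(\mu+u)$ for all $\mu\in\M$, $u\in\R^n$ and $c>0$. Then $\E_{\mu+\theta,\tilde\sigma}\phi=\E_{\mu+\theta\sigma/\tilde\sigma,\sigma}\phi$. This differs from $\E_{\mu+\theta,\sigma}\phi$ by at most $KAn^{-1/2}\|\theta\|\le KA(\delta/n)^{1/4}$.

\section{High-dimensional parameter of interest}\label{sec:high}

\subsection{The alternatives covered}

Up to constants, $\|\theta\|^2$ is the noncentrality of the alternative. Suppose that the effects have bounded kurtosis, in the sense that $n\sum_i\theta_i^4=O(\|\theta\|^4)$. Then Corollary~\ref{cor} applies whenever
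\[
\|\theta\|^2=o(n^{1/2}).
\]
Classical local alternatives have $\|\theta\|^2=O(1)$. A chi-squared test with $d$ degrees of freedom has nontrivial power at noncentrality of order $d^{1/2}$, which is covered for all $d=o(n)$. A scan over $s$ out of $d$ covariates works at noncentrality of order $s\log d$, which is covered if $s\log d=o(n^{1/2})$.

More generally, take any subset of $\Alt(\delta_n)$. By Corollary~\ref{cor}, requiring robustness lowers the maximin power over this subset by at most $o(1)$. A detection boundary proved in the parametric model therefore carries over with its exact constant, provided that the alternatives concerned lie in $\Alt(\delta_n)$.

\subsection{The threshold is sharp}

Let $\Phi$ be the standard normal distribution function and $u_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{thm:sharp}
Suppose that the working family has at least three support points, that $k$ is fixed and that $\max_i\|z_i\|\to0$. Suppose also that, for each $n$, the set $\M$ contains a vector with coordinates in a fixed compact subset of the interior of $I$. Then there are a constant $c>0$ and tests $\phi_n$ with $\limsup_n\sup_{\mu\in\M}\E_\mu\phi_n\le\alpha$ such that the following holds. If tests $\psi_n$ satisfy part (b) of Corollary~\ref{cor}, even only for independent errors, then for every $\delta>0$
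\[
\liminf_{n\to\infty}\ \sup_{m\in\Alt(\delta)}(\E_m\phi_n-\E_m\psi_n)\ \ge\ \Phi(c\,\delta^{1/2}-u_\alpha)-\alpha\ >\ 0 .
\]
\end{theorem}

Under these assumptions, the conclusion of Corollary~\ref{cor} holds for all $\phi_n$ if and only if $\delta_n\to0$. The lower bound tends to $1-\alpha$ as $\delta\to\infty$. The obstruction is that effects of size $n^{-1/4}$ with random signs amount to overdispersion of order $n^{-1/2}$, which is just detectable \citep{cox1983}. A parametric test may count this as evidence against $H_0$, while a robust test may not.

\subsection{Flipping a fixed statistic is not enough}

One might hope to obtain Corollary~\ref{cor} by comparing the parametric statistic with its sign-flipped copies. This can fail inside the range of the corollary, even under the working model. The cause is skewness, whose effect on large-scale testing is well known \citep{fan2007}.

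Consider $d=\lceil\exp(\ell^{2/5})\rceil$ groups of $\ell$ Poisson responses, all with known null mean $1$. The alternative raises the mean of one unknown group by a constant multiple of $(\log d/\ell)^{1/2}$, so that $\sum_i\theta_i^4=O(\ell^{-1/5})$. The natural statistic $T_1$ is the largest of the $d$ standardized group scores $\ell^{-1/2}\sum(Y_i-1)$. Let $T_2,\dots,T_w$ be the same statistic after independent uniform sign changes of the contributions $Y_i-1$.

\begin{proposition}\label{prop:flip}
Fix $w\ge1/\alpha$. Under the Poisson null distribution, the probability that $T_1>\max(T_2,\dots,T_w)$ tends to $1$ as $\ell\to\infty$. Hence the sign-flipping test based on this statistic has asymptotic size $1$.
\end{proposition}

\section*{Discussion}

In the setting of this paper, a correct variance function is asymptotically worth nothing for testing as long as $\sum_i\theta_i^4\to0$. The equivalence found by \citet{hemerik2020} between a robust and a parametric test is thus not special to the score statistic or to low dimensions. It first breaks down where the alternative can be mistaken for overdispersion.

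Theorem~\ref{thm:main} describes what is attainable and is not a finished method. The test is randomized and depends on the order of the observations, and our proof gives a very small $\delta$. We have not studied its behaviour in small samples. The basic test is closer to practice, since the proof of \eqref{eq:basiclevel} remains valid if the $c_i$ are replaced by any approximations computed from the earlier responses.

Power has been compared only under the working model. We have also not treated a growing number of nuisance parameters, or an unknown dispersion outside the normal family.

\appendix

\section{Some lemmas}

Under Assumption~\ref{as}, $v$ is smooth and bounded away from $0$ on $I$. Moments of $P_m$ of any fixed order are bounded uniformly in $m\in I$.

\begin{lemma}\label{lem:model}
There is a $\delta_0\in(0,1]$ for which the following holds.
\begin{enumerate}
\item[(a)] Let $m,\mu\in I$ with $(m-\mu)^4\le\delta_0$, and let $e=(y-\mu)/v(\mu)^{1/2}$. Then
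\[
dP_m/dP_\mu=1+(m-\mu)v(\mu)^{-1/2}e+\rho,
\]
where $\rho$ is orthogonal to $1$ and $e$ in $L^2(P_\mu)$, and $\E_\mu\rho^2\le K(m-\mu)^4$.
\item[(b)] For $m,\mu\in I^n$, the total variation distance between $P_m$ and $P_\mu$ is at most $K\|m-\mu\|$. If $\max_i(m_i-\mu_i)^4\le\delta_0$, then $P_m(E)\le\exp(K\|m-\mu\|^2)P_\mu(E)^{1/2}$ for every event $E$.
\item[(c)] For $\mu,\tilde\mu\in\M$, we have $|\mu_i-\tilde\mu_i|\le K\|z_i\|\,\|Z'(\mu-\tilde\mu)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The density is $\exp\{sy-\kappa(\lambda+s)+\kappa(\lambda)\}$, where $\kappa'(\lambda)=\mu$ and $|s|\le K|m-\mu|$. For small $|s|$, its second derivative in $s$ is bounded in $L^2(P_\mu)$, uniformly in $\mu\in I$. So the density lies within $L^2$-distance $Ks^2$ of $1+s(y-\mu)$. Its projection on the span of $1$ and $e$ is at least as close. The coefficients of this projection are $1$ and $\E_me$.

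(b) The Kullback--Leibler divergence is at most $K\|m-\mu\|^2$, so Pinsker's inequality gives the first claim. By (a), $\E_\mu(dP_m/dP_\mu)^2\le\prod_i\{1+K(m_i-\mu_i)^2\}$. The Cauchy--Schwarz inequality gives the second claim.

(c) By the mean value theorem, $\mu-\tilde\mu=\Lambda Z(\gamma-\tilde\gamma)$ for a diagonal matrix $\Lambda$ with entries in $[1/K,K]$. The eigenvalues of $Z'\Lambda Z$ are at least $1/K$, so $\|\gamma-\tilde\gamma\|\le K\|Z'(\mu-\tilde\mu)\|$.
\end{proof}

For a given strategy and centre, and for $r\ge1$, define the event
\[
G_r=\{|S_n|\ge r,\ V_n\le r^{3/2}\}.
\]

\begin{lemma}\label{lem:null}
Consider a $(b,B)$-strategy centred at $\mu$. For any $P$ and $\tilde\mu\in\M$, put $\Delta=B\tau_b(P,\tilde\mu)+B^{1/2}\|\tilde\mu-\mu\|$. Then $\E_PS_T\le\Delta$ for every stopping time $T\le n$, and
\[
P(G_r)\le2r^{-1/4}+\Delta/r .
\]
\end{lemma}

\begin{proof}
For $h\neq0$ we have $[hu]_1=h[u]_{1/|h|}$. Clipping is $1$-Lipschitz and $1/|h_i|\ge b$. Hence, almost surely,
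\[
|\E_P(S_i-S_{i-1}\mid\F_{i-1})|\le h_i^2\,\tau_b(P,\tilde\mu)+|h_i|\,|\tilde\mu_i-\mu_i| .
\]
The clipping level may be $\F_{i-1}$-measurable here, because the conditional mean of a clipped variable is continuous in the level. The sum of these bounds is at most $\Delta$. So $S_i$ differs by at most $\Delta$ from a martingale that starts at $0$, which proves the first claim.

Now let $T$ be the first $i$ with $V_i>r^{3/2}$, or $n$ if there is none. The martingale at time $T$ has second moment at most $\E_PV_T\le r^{3/2}+1$. Therefore $\E_P|S_T|\le2r^{3/4}+\Delta$. On $G_r$ we have $T=n$, and Markov's inequality gives the second claim.
\end{proof}

For $\eta\in(0,1)$, fix a smooth non-increasing function $\zeta=\zeta_\eta$ that equals $1$ on $[0,1-\eta]$ and $0$ on $[1,\infty)$. The next lemma is a smoothed form of the theory of least favourable distributions \citep[Section 3.8]{lehmann2005}.

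\begin{lemma}\label{lem:np}
Let $q,p_1,\dots,p_N$ be positive probability densities with respect to a common measure. There are weights $\nu_j\ge\eta/N$ with $\sum_j\nu_j\le2/\alpha$ such that, with $p=\sum_j\nu_jp_j$ and $f=\zeta(p/q)$, the following holds. First, $\int fp_j\le\alpha$ for all $j$. Second, $\int fq\ge\int\phi q-2\eta$ for every test $\phi$ with $\int\phi p_j\le\alpha$ for all $j$.
\end{lemma}

\begin{proof}
Let $\Psi(t)=\int_t^\infty\zeta(u)\,du\in[0,1]$. Minimize the continuous function
\[
\int q\,\Psi(p/q)+\alpha\sum_j\nu_j
\]
over $\nu_j\ge\eta/N$. Its value at $\nu_j=\eta/N$ is at most $2$. So a minimizer exists and has $\sum_j\nu_j\le2/\alpha$. The $j$-th partial derivative is $\alpha-\int fp_j$. At the minimizer it is non-negative, and it vanishes if $\nu_j>\eta/N$. This proves the first claim and gives
\[
\int(\phi-f)p\le\sum_j\nu_j\Big(\alpha-\int fp_j\Big)\le\eta .
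\]
Further, $(\phi-f)(q-p)\le0$ unless $1-\eta<p/q<1$, and in that case it is at most $\eta q$. Adding the two bounds gives $\int(\phi-f)q\le2\eta$.
\end{proof}

The last lemma of this appendix replaces contiguity. It says that an event that is rare under the null is also rare under the alternative, except where a clipped score already gives strong evidence.

\begin{lemma}\label{lem:guard}
Let $b,r\ge1$, and let $Q$ be $\delta$-close to $\mu$, where $\delta\le1/(Kb^4)$ for a sufficiently large $K$. There is a $(b,Kr)$-strategy, centred at $\mu$, such that for every event $E$ with $P_\mu(E)<1$,
\[
Q(E\setminus G_r)\le\frac{5r}{\log\{1/P_\mu(E)\}}+K(r^{-1/2}+\delta).
\]
\end{lemma}

\begin{proof}
Draw $m$ from the prior and $Y$ from $P_m$, and put $\theta=m-\mu$. Under $Q$, the distribution of $Y_i$ given $\F_{i-1}$ is the posterior mixture of the $P_{m_i}$. By Lemma~\ref{lem:model}(a) and Jensen's inequality, its density relative to $P_{\mu_i}$ is $1+a_ie_i+\rho_i$. Here $\rho_i$ is orthogonal to $1$ and $e_i$, and
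\[
a_i=v(\mu_i)^{-1/2}\E(\theta_i\mid\F_{i-1}),\qquad \E^{(i)}\rho_i^2\le K\,\E(\theta_i^4\mid\F_{i-1}).
\]
We also have $\E_Q(e_i\mid\F_{i-1})=a_i$, $\E_Q(e_i^4\mid\F_{i-1})\le K$, $|a_i|\le K\delta^{1/4}\le1$ and $\sum_i\E_Qa_i^4\le K\delta$.

Let $J_i=\one\{\sum_{j<i}a_j^2<2r\}$ and $h_i=J_ia_iv(\mu_i)^{-1/2}$. Since $\sum_iJ_ia_i^2\le3r$, this is a $(b,Kr)$-strategy. By the inequalities of Markov and Chebyshev, the events
\[
\max_i|a_ie_i|>1,\qquad \sum_iJ_ia_i^2e_i^2>r^{3/2},\qquad \Big|\sum_iJ_ia_i(e_i-a_i)\Big|>r
\]
have $Q$-probabilities at most $K\delta$, $Kr^{-1/2}$ and $K/r$. If $J_n=0$, then $\sum_iJ_ia_i^2\ge2r$. If in addition none of the three events occurs, then $G_r$ occurs. Hence
\[
Q(\{J_n=0\}\setminus G_r)\le K(r^{-1/2}+\delta).
\]

Let $Q^*$ be the distribution with conditional densities $1+J_i(a_ie_i+\rho_i)$. Since $J_i$ is non-increasing, $Q^*$ and $Q$ agree on the $\F_i$-measurable subsets of $\{J_i=1\}$. We apply the chain rule and bound each conditional Kullback--Leibler divergence by the chi-squared divergence. This gives
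\[
\mathrm{KL}(Q^*\|P_\mu)\le\sum_i\E_Q\{J_i(a_i^2+\E^{(i)}\rho_i^2)\}\le3r+K\delta\le4r .
\]
By the data processing inequality, $\mathrm{KL}(Q^*\|P_\mu)\ge Q^*(E)\log\{1/P_\mu(E)\}-\log2$. Since $Q(E\cap\{J_n=1\})\le Q^*(E)$, the lemma follows.
\end{proof}

\section{Proofs of the results}

\noindent\textbf{Proof of Theorem~\ref{thm:basic}.}
We have $W_0\ge\eta$, and the increments of $W$ are at least $-\eta$. So $W_T\ge0$ and $\psi$ is a test. Since $\psi\le W_T$, Lemma~\ref{lem:null} with $B=KH/\eta^2$ gives \eqref{eq:basiclevel}.

For \eqref{eq:basicrep} we work under $P_\mu$. Write $D=D_\mu(f)$ and $M_i=\E_\mu(f\mid\F_i)$. Decompose $f=\E^{(i)}f+s_ie_i+\rho_i$, where $s_i=\E^{(i)}(fe_i)$. Neither $\E^{(i)}f$ nor $s_i$ depends on $Y_i$. By independence,
\[
c_i=\E_\mu(s_i\mid\F_{i-1}),\qquad M_i-M_{i-1}=c_ie_i+\E_\mu(\rho_i\mid\F_i).
\]
The terms $\E_\mu(\rho_i\mid\F_i)$ are martingale differences. The inequalities of Jensen and Doob give
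\begin{equation}\label{eq:doob}
\sum_i\E_\mu c_i^4\le D,\qquad \E_\mu\max_i\Big(M_i-M_0-\sum_{j\le i}c_je_j\Big)^2\le4D .
\end{equation}

Next we bound the tail of $U=\sum_ic_i^2$ by the usual energy argument. By the Cauchy--Schwarz inequality, $c_j^2\le\E_\mu\{(M_j-M_{j-1})^2\mid\F_{j-1}\}$. Hence
\[
\E_\mu\Big(\sum_{j\ge i}c_j^2\ \Big|\ \F_{i-1}\Big)\le\operatorname{var}_\mu(f\mid\F_{i-1})\le\tfrac14 .
\]
Let $t>0$. The event that the partial sums of the $c_j^2$ first reach $t$ at index $i$ belongs to $\F_{i-1}$. On this event, $U\ge t+1/2$ requires $\sum_{j\ge i}c_j^2\ge1/2$, which has conditional probability at most $1/2$. Thus $P_\mu(U\ge t+1/2)\le P_\mu(U\ge t)/2$. Iterating, we find $P_\mu(U\ge H)\le2^{1-2H}$.

By this bound, \eqref{eq:doob} and Markov's inequality, the following all hold outside an event of probability at most $2^{1-2H}+Kb^4\eta^{-4}D$:
\[
U<H,\quad\max_i\frac{|c_i|}{\eta\, v(\mu_i)^{1/2}}\le\frac1b,\quad\max_i|c_ie_i|\le\eta,\quad\max_i\Big|M_i-M_0-\sum_{j\le i}c_je_j\Big|\le\eta .
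\]
In that case no $h_i$ is replaced by $0$ and no contribution is clipped, so $\eta S_i=\sum_{j\le i}c_je_j$. Since $M_0\le\alpha$, we get $W_i\ge M_i+\eta\ge\eta$ for all $i$. Therefore $T=n$ and $\psi\ge M_n=f$. \qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:lr}.}
Take $\delta_0$ from Lemma~\ref{lem:model}. In this proof $K$ may also depend on $F$. Fix $i$ and the coordinates $y_{-i}$ other than $y_i$. Put $p=c\bar q$, $q_0=\E^{(i)}q$ and $p_0=\E^{(i)}p$, and write $q=q_0(1+u)$ and $p=p_0(1+w)$.

The function $1+u$ is the average of $dP_{m_i}/dP_{\mu_i}$ over the posterior $\pi(dm\mid y_{-i})$. The functional $D_i$ is convex and is unchanged by adding constants. So Lemma~\ref{lem:model}(a) gives
\[
D_i(u)\le K\int(m_i-\mu_i)^4\,\pi(dm\mid y_{-i}).
\]
Since $q_0$ is the density of $Y_{-i}$ under $Q$, integrating against $q_0$ turns this posterior mean into a prior mean. The same argument applies to $\bar Q$. Hence
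\begin{equation}\label{eq:mix}
\sum_i\E_\mu\{q_0D_i(u)\}\le K\delta,\qquad\sum_i\E_\mu\{p_0D_i(w)\}\le Kc\delta ,
\end{equation}
where $q_0$, $p_0$, $u$ and $w$ depend on $i$.

Let $t=q/(q+p)$, $t_0=q_0/(q_0+p_0)$, $U_1=t_0u$, $U_2=(1-t_0)w$ and $\xi=|U_1|+|U_2|$. Then
\[
t-t_0=\frac{(1-t_0)U_1-t_0U_2}{1+U_1+U_2}.
\]
Define the remainder $\varrho$ by
\begin{equation}\label{eq:taylor}
f=F(t_0)+F'(t_0)\{(1-t_0)U_1-t_0U_2\}+\varrho .
\end{equation}
If $\xi\le1/2$, Taylor's theorem gives $|\varrho|\le K\xi^2$. If $\xi>1/2$, boundedness of $F$ and $F'$ gives $|\varrho|\le K\xi$. So $\varrho^2\le K\Gamma(\xi)$, where $\Gamma(x)=\min(x^2,x^4)$. The function $\Gamma$ is increasing on $[0,\infty)$ and satisfies $\Gamma(x_1+\dots+x_4)\le256\sum_l\Gamma(x_l)$ there.

For $l=1,2$ write $U_l=a_le_i+\rho_l$, with $\rho_l$ orthogonal to $1$ and $e_i$. Then $\Gamma(\xi)\le K\sum_l(a_l^4e_i^4+\rho_l^2)$, so that
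\[
\E^{(i)}\varrho^2\le K\{D_i(U_1)+D_i(U_2)\}.
\]
By \eqref{eq:taylor}, the residual variance of $f$ obeys a bound of the same form. The slope $s=\E^{(i)}(fe_i)$ satisfies $|s|\le1$ and $|s|\le K(|a_1|+|a_2|)+(\E^{(i)}\varrho^2)^{1/2}$. Hence $s^4=\Gamma(|s|)\le K(a_1^4+a_2^4+\E^{(i)}\varrho^2)$. Altogether,
\[
D_i(f)\le K\{D_i(U_1)+D_i(U_2)\}\le K\{t_0D_i(u)+(1-t_0)D_i(w)\}\le\frac K\omega\{q_0D_i(u)+p_0D_i(w)\}.
\]
The second step uses convexity and $D_i(0)=0$, and the third uses $q_0+p_0\ge\omega$. Now take expectations, sum over $i$ and apply \eqref{eq:mix}. \qed

\bigskip
To prove Theorem~\ref{thm:main}, we first treat one prior and one cell of nuisance values. Below, ``$\delta$ sufficiently small'' always refers to a bound that depends only on constants already chosen. It never depends on $n$, the design, the cell or the prior.

\begin{lemma}\label{lem:cell}
Fix $\eta\in(0,1)$ and $R\ge1$. There is an $A<\infty$ such that, for each $b\ge1$, the following holds if $\delta$ is sufficiently small and $\max_i\|z_i\|^2\le\delta$. Let $C\subset\M$ satisfy $\|Z'(\mu-\tilde\mu)\|\le R$ for all $\mu,\tilde\mu\in C$. Let $Q$, with density $q$, be a finite mixture of distributions $P_m$, $m\in\Alt(\delta)$, with null parts in $C$. Then there are tests $f$ and $\psi_C$ with these properties.
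\begin{enumerate}
\item[(a)] We have $f=\zeta_\eta(c\bar q/q)$, where $c>0$ and $\bar q$ is the density of a finite mixture of $P_\mu$, $\mu\in C$. Moreover, $\E_Qf\ge\E_Q\phi-2\eta$ for every test $\phi$ with $\sup_{\mu\in C}\E_\mu\phi\le\alpha$.
\item[(b)] $Q(\psi_C<f)\le3\eta$.
\item[(c)] $\E_P\psi_C\le\alpha+4\eta+A\tau_b(P,\mu)$ for all $P$ and all $\mu\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose $r$, then $H$, and only then $\delta$. The first two do not depend on $b$.

By Lemma~\ref{lem:model}(c) and $\sum_i\|z_i\|^2=k$, any $\mu,\tilde\mu\in C$ satisfy
\[
\|\mu-\tilde\mu\|\le KR,\qquad \sum_i(\mu_i-\tilde\mu_i)^4\le KR^4\delta .
\]
So $Q$, and every mixture of the $P_{\tilde\mu}$ with $\tilde\mu\in C$, is $KR^4\delta$-close to every $\mu\in C$.

Fix $\mu^1\in C$, and let $G_r$ be the event that Lemma~\ref{lem:guard} provides for $Q$ and $\mu^1$. By Lemma~\ref{lem:null}, for all $P$ and all $\mu\in C$,
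\[
P(G_r)\le2r^{-1/4}+KRr^{-1/2}+K\tau_b(P,\mu).
\]
Choose $r$ so large that the first two terms sum to at most $\eta$, and that the term $Kr^{-1/2}$ in Lemma~\ref{lem:guard} is at most $\eta$.

For $H\ge1$, choose further points $\mu^2,\dots,\mu^N\in C$ such that each $\mu\in C$ has $KH^{1/2}\|\mu-\mu^j\|\le\eta$ for some $j$, with $K$ as in \eqref{eq:basiclevel}. By Lemma~\ref{lem:model}(c) and a packing argument in $\R^k$, this is possible with
\[
N\le N_H=(1+KRH^{1/2}/\eta)^k .
\]
Apply Lemma~\ref{lem:np} to $Q$ and $P_{\mu^1},\dots,P_{\mu^N}$. This gives a test $f$ satisfying (a), with $c=\sum_j\nu_j\le2/\alpha$ and $\E_{\mu^j}f\le\alpha$ for all $j$.

The function $f$ does not depend on the dominating measure. It has the form in Proposition~\ref{prop:lr} with $F(t)=\zeta\{(1-t)/t\}$, which is smooth on $[0,1]$ because it vanishes for $t\le1/2$. With densities taken relative to $P_{\mu^j}$, we have $c\bar q\ge\nu_j\ge\eta/N$. Hence $D_{\mu^j}(f)\le K'\delta$ for all $j$, where $K'$ may also depend on $\alpha$, $\eta$, $R$ and $H$.

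Let $\psi_j$ be the basic test for $f$ at $\mu^j$, and let $E=\bigcup_j\{\psi_j<f\}$. For $\delta$ sufficiently small, \eqref{eq:basicrep} gives $P_{\mu^j}(\psi_j<f)\le2^{2-2H}$. By Lemma~\ref{lem:model}(b),
\[
P_{\mu^1}(E)\le N_H\exp(KR^2)\,2^{1-H}.
\]
Since $N_H$ grows polynomially in $H$, we can fix $H$ so that the right-hand side is at most $\exp(-5r/\eta)$. For $\delta$ sufficiently small, Lemma~\ref{lem:guard} then gives $Q(E\setminus G_r)\le3\eta$.

Put
\[
\psi_C=\max\big(\one_{G_r},\ \min_j\psi_j\big).
\]
Outside $E\setminus G_r$ we have $\psi_C\ge f$, which proves (b). For (c), use $\psi_C\le\one_{G_r}+\psi_j$ with $\mu^j$ nearest to $\mu$. The bound on $P(G_r)$ and \eqref{eq:basiclevel} give (c) with $A=K+KH/\eta$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Let $\eta\in(0,1)$. We construct a test whose level is at most $\alpha+5\eta+A\tau_b$ and whose power is at least $\E_m\phi-10\eta$. Multiplying it by $\alpha/(\alpha+5\eta)$ gives \eqref{eq:level} and costs at most $5\eta/\alpha$ in power. Since $\eta$ is arbitrary, this suffices.

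\emph{Step 1: one prior.} Let $\pi$ be a finitely supported prior on $\Alt(\delta)$. We find a test $\psi$ with the stated level and
\begin{equation}\label{eq:prior}
\int(\E_m\psi-\E_m\phi)\,\pi(dm)\ge-7\eta .
\end{equation}
If $k=0$, this follows from Lemma~\ref{lem:cell} with $C=\M$. So let $k\ge1$, and let $r_0\ge1$ be a constant to be chosen.

Partition $\R^k$ into a grid of half-open cubes of side $4kr_0/\eta$. Call $m$ \emph{interior} if $Z'm$ has distance at least $2r_0$, in the maximum norm, from all cubes other than its own. Under a uniform random shift of the grid, a given $m$ fails to be interior with probability at most $\eta$. We may therefore fix a shift for which the interior points have $\pi$-mass at least $1-\eta$.

The cubes partition $\M$ into finitely many cells $C$, according to the value of $Z'\mu$. For each cell let $\psi_C$ be the test of Lemma~\ref{lem:cell}, with $R=4k^{3/2}r_0/\eta$ and with $\pi$ conditioned on the null part lying in $C$. If that event has $\pi$-mass zero, put $\psi_C=0$.

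In each cell $C$ choose a finite subset that comes within distance $1$ of every point of $C$. Let $\chi_C$ be the indicator of the following event: for every point $\mu^\circ$ of this subset there is an $l\le k$ such that $G_{r_0}$ occurs for the strategy $h_i=z_{il}$, centred at $\mu^\circ$. These are $(b,1)$-strategies if $\delta\le b^{-2}$. By Lemma~\ref{lem:null}, for $\mu\in C$,
\[
\E_P\chi_C\le k\big[2r_0^{-1/4}+\{1+\tau_b(P,\mu)\}/r_0\big]\le\eta+k\tau_b(P,\mu),
\]
provided that $r_0$ is large enough. Define
\[
\psi=\min_C\ \max(\psi_C,\chi_C).
\]
If $\mu\in C$, then $\psi\le\psi_C+\chi_C$ gives the stated level. The constant $A$ depends on neither $\pi$ nor $b$.

For the power, let $m$ be interior with null part in $C$. Consider the event
\[
\max_i\|z_i\|\,|Y_i-m_i|\le\tfrac12,\qquad\sum_i\|z_i\|^2(Y_i-m_i)^2\le r_0,\qquad\|Z'(Y-m)\|\le r_0 .
\]
We have $\sum_i\|z_i\|^4\le k\delta$. By Markov's inequality, the complement of this event has $P_m$-probability at most $K(\delta+1/r_0)$. This is at most $\eta$ for large $r_0$ and small $\delta$.

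Let $|I|$ be the length of $I$. We may also assume that $\delta^{1/2}|I|\le1/2$ and $2r_0+2|I|^2\le r_0^{3/2}$. On the event above, for every centre $\mu^\circ\in I^n$ and every $l$, no contribution $z_{il}(Y_i-\mu_i^\circ)$ is then clipped, and $V_n\le r_0^{3/2}$. If $\mu^\circ$ lies in a cell other than $C$, some coordinate of $Z'(Y-\mu^\circ)$ is at least $2r_0-r_0$ in absolute value. So $\chi_{\tilde C}=1$ for all cells $\tilde C\ne C$, and hence $\psi\ge\psi_C$. It follows that $\E_m\psi\ge\E_m\psi_C-\eta$ for interior $m$.

By parts (a) and (b) of Lemma~\ref{lem:cell}, the average power of $\psi_C$ under the conditioned prior is at most $5\eta$ below that of $\phi$. The points that are not interior cost at most another $\eta$. This proves \eqref{eq:prior}.

\emph{Step 2: all alternatives.} By Lemma~\ref{lem:model}(b), there is a finite set $\Alt_0\subset\Alt(\delta)$ such that each $P_m$, $m\in\Alt(\delta)$, is within total variation distance $\eta$ of some $P_{\tilde m}$, $\tilde m\in\Alt_0$. The tests that satisfy $\E_P\psi\le\alpha+5\eta+A\tau_b(P,\mu)$ for all $P$ and all $\mu\in\M$ form a convex set. So do the corresponding vectors $(\E_m\psi-\E_m\phi)_{m\in\Alt_0}$.

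Suppose that this set of vectors is disjoint from the open orthant on which all coordinates exceed $-8\eta$. A separating hyperplane then has a non-negative normal vector, which we normalize to a prior $\pi$ on $\Alt_0$. For this prior the left-hand side of \eqref{eq:prior} is at most $-8\eta$ for all tests in the set, contradicting Step 1.

Hence some test in the set has $\E_m\psi>\E_m\phi-8\eta$ on $\Alt_0$. It has $\E_m\psi\ge\E_m\phi-10\eta$ on $\Alt(\delta)$. \qed

\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor}.}
After multiplying $\phi_n$ by a factor that tends to $1$, we may assume that it has level $\alpha$ for every $n$. For $j\ge1$, apply Theorem~\ref{thm:main} with $\eta=1/j$. This gives a constant $A_j$. Take $b^{(j)}=\exp(A_j+j)$, and let $\delta^{(j)}$ be the resulting $\delta$.

Let $j(n)$ be the largest $j\le n$ with $\max(\delta_n,\max_i\|z_i\|^2)\le\delta^{(j)}$. Let $\psi_n$ be the corresponding test and $b_n=b^{(j(n))}$. If there is no such $j$, put $\psi_n=\alpha$ and $b_n=1$. Then $j(n)\to\infty$, which gives (c). Part (a) holds because $\tau_{b_n}=0$. In part (b), with $j=j(n)$, the level exceeds $\alpha$ by at most $LA_je^{-s(A_j+j)}\le Ls^{-1}e^{-sj}$, which tends to $0$. \qed

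\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:sigma}.}
All constants in the preceding proofs can be taken uniform in $\sigma\in\Sigma$. Let $\Pi(m,\sigma)$ denote the minimum in \eqref{eq:sigma}. For fixed $n$ it is uniformly continuous, and the distribution of $Y$ is uniformly continuous in $(m,\sigma)$ in total variation. Steps 1 and 2 of the proof of Theorem~\ref{thm:main} therefore apply to priors on $(m,\sigma)$, with $\Pi$ in place of $\E_m\phi$ and with independent responses under $P$. Only Lemma~\ref{lem:cell} has to be replaced.

Accordingly, fix a cell $C$ with constant $R$, a point $\mu^1\in C$, and a finitely supported prior $\pi$ on pairs $(m,\sigma)$ with null parts in $C$. It suffices to find a test $\psi_C$ with level at most $\alpha+5\eta+A\tau_b$ on $C$ for independent responses, and with average power at least $\int\Pi\,d\pi-5\eta$.

Every $m$ in the support of $\pi$, and every $m\in C$, satisfies
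\[
\|m-\mu^1\|^2\le\Theta:=K\{(n\delta)^{1/2}+R^2\}.
\]
We may assume $\Theta\ge1$. Since $n\ge1/\delta$, we have $\Theta n^{-1/2}\le KR^2\delta^{1/2}$, which is as small as we wish.

\emph{Selecting the variance.} Put $L=2/\eta$, $s(\sigma)=\exp(-\sigma^2/2)$ and $\hat s=n^{-1}\sum_i\cos(Y_i-\mu^1_i)$. For independent responses, $\E_P|\hat s-\E_P\hat s|\le n^{-1/2}$. For $(m,\sigma)$ in the support of $\pi$,
\[
\E_{m,\sigma}|\hat s-s(\sigma)|\le n^{-1/2}+\Theta/(2n)\le2n^{-1/2}.
\]
Partition $\R$ into intervals of length $Ln^{-1/2}$, with a uniform random shift that is independent of $Y$. Two numbers at distance $t$ fall in different intervals with probability at most $tn^{1/2}/L$.

For each interval $J$, let $\pi_J$ be $\pi$ conditioned on $s(\sigma)\in J$, and let $\sigma_J$ be the smallest value of $\sigma$ in its support. All values in that support satisfy $|\sigma-\sigma_J|\le KLn^{-1/2}$, and we take $A\ge KL$. Apply Lemma~\ref{lem:cell} with working variance $\sigma_J^2$, with the marginal distribution of $m$ under $\pi_J$, and with a tolerance $\eta'\le\eta$ to be chosen. Denote the mixture by $Q_J$ and the two tests by $f_J$ and $\psi_J$. If $J$ has prior mass zero, put $\psi_J=0$. Only finitely many tests arise as the shift varies.

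Let $\psi_C$ be the average, over the shift, of the test $\psi_J$ for the interval that contains $\hat s$. Under an independent $P$, this is the interval of the constant $\E_P\hat s$, except with probability at most $\eta$. So $\psi_C$ has the required level. Under $(m,\sigma)$, it is the interval of $s(\sigma)$, again except with probability at most $\eta$. It remains to show that
\begin{equation}\label{eq:J}
\int\E_{m,\sigma}\psi_J\,d\pi_J\ge\int\E_{m,\sigma_J}\phi\,d\pi_J-4\eta ,
\end{equation}
because $\E_{m,\sigma_J}\phi\ge\Pi(m,\sigma)$ on the support of $\pi_J$.

\emph{Changing the variance.} Let $(m,\sigma)$ be in the support of $\pi_J$ and put $\lambda=\sigma/\sigma_J$, so that $|\lambda-1|\le KLn^{-1/2}$. Under $(m,\sigma_J)$, the likelihood ratio of $(m,\sigma)$ has second moment $\{1-(\lambda^2-1)^2\}^{-n/2}\le\exp(KL^2)$. By the inequalities of Cauchy--Schwarz and Jensen, and Lemma~\ref{lem:cell}(b),
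\begin{equation}\label{eq:J1}
\int P_{m,\sigma}(\psi_J<f_J)\,d\pi_J\le\exp(KL^2)(3\eta')^{1/2}\le\eta ,
\end{equation}
where the last inequality fixes $\eta'$.

Regard $f_J$ as a function of $u=y-\mu^1$. By Lemma~\ref{lem:cell}(a), it is a Lipschitz function of $\log q-\log\bar q$, with a constant that depends only on $\eta'$. Relative to the distribution at $(\mu^1,\sigma_J)$, both $q$ and $\bar q$ are averages of functions $\exp\{(\vartheta'u-\|\vartheta\|^2/2)/\sigma_J^2\}$ with $\|\vartheta\|^2\le\Theta$.

The function $\Lambda(t)=\log q(tu)$ is convex. For $t\in\{0,1,2\}$, a normal integral gives $\E_{m,\sigma_J}e^{\Lambda(t)}\le e^{K\Theta}$. Jensen's inequality gives $\Lambda(t)\ge(t\bar\vartheta'u-\Theta/2)/\sigma_J^2$, where $\bar\vartheta$ is the average of the $\vartheta$. Together these bounds yield $\E_{m,\sigma_J}|\Lambda(t)|\le K\Theta$. By convexity,
\[
|\Lambda(\lambda)-\Lambda(1)|\le|\lambda-1|\max\{|\Lambda(2)-\Lambda(1)|,\ |\Lambda(1)-\Lambda(0)|\}.
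\]
The right-hand side has expectation at most $KL\Theta n^{-1/2}$. The same holds for $\bar q$. So $\E_{m,\sigma_J}|f_J(\lambda u)-f_J(u)|\le\eta/2$ for $\delta$ sufficiently small.

The distribution of $\lambda u$ under $(m,\sigma_J)$ is within total variation distance $KL(\Theta/n)^{1/2}\le\eta/2$ of the distribution of $u$ under $(m,\sigma)$. Hence $\E_{m,\sigma}f_J\ge\E_{m,\sigma_J}f_J-\eta$. Combining this with \eqref{eq:J1} and with $\E_{Q_J}f_J\ge\E_{Q_J}\phi-2\eta'$ proves \eqref{eq:J}. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:sharp}.}
Let $\mu\in\M$ be the vector in the statement. In this proof $\dot v$ and $\ddot v$ denote derivatives of $v$. The third and fourth cumulants of the family are $v\dot v$ and $v\dot v^2+v^2\ddot v$. Under $P_{\mu_i}$, the polynomial
\[
(y-\mu_i)^2-\dot v(\mu_i)(y-\mu_i)-v(\mu_i)
\]
therefore has mean $0$ and variance $v(\mu_i)^2\{2+\ddot v(\mu_i)\}$. This variance is positive, because there are at least three support points. By continuity, $2+\ddot v$ is bounded away from $0$ on $I$. Under $P_m$, $m\in I$, the mean of the polynomial is
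\begin{equation}\label{eq:pearson}
\{1+\ddot v(\mu_i)/2\}(m-\mu_i)^2+O(|m-\mu_i|^3).
\end{equation}

Let $w_i$ be the polynomial divided by its standard deviation under $P_{\mu_i}$, and let $T=n^{-1/2}\sum_iw_i(Y_i)$. Choose $R_n\to\infty$ with $R_n\max_i\|z_i\|\to0$ and $R_n^2=o(n^{1/2})$. Define
\[
\phi_n=\one\{T>u_\alpha\}\,\one\{\|Z'(Y-\mu)\|\le R_n\}.
\]
Consider $\tilde\mu\in\M$. If $\|Z'(\tilde\mu-\mu)\|>2R_n$, then $\E_{\tilde\mu}\phi_n\le K/R_n^2$ by Chebyshev's inequality. Otherwise Lemma~\ref{lem:model}(c) gives $\max_i|\tilde\mu_i-\mu_i|\to0$ and $\|\tilde\mu-\mu\|^2\le KR_n^2$. By \eqref{eq:pearson}, the mean of $T$ then tends to $0$, and its variance tends to $1$. Lyapunov's theorem shows that $T$ is asymptotically standard normal along any such sequence. So $\phi_n$ has asymptotic level $\alpha$, uniformly over $\M$.

Now let $t=\{\delta/(2n)\}^{1/4}$, and let $s$ be uniform on $\{-1,1\}^n$. For large $n$, the average of $P_{\mu+ts}$ over $s$ is
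\[
P^*=\bigotimes_{i=1}^n\tfrac12(P_{\mu_i+t}+P_{\mu_i-t}).
\]
Under $P^*$ the errors $Y_i-\mu_i$ are independent, with mean $0$ and bounded fourth moments. Hence $\limsup_n\E_{P^*}\psi_n\le\alpha$.

On the other hand, \eqref{eq:pearson} gives $\E_{P^*}T\ge c\delta^{1/2}$ for large $n$, with $c>0$ not depending on $\delta$. Under $P^*$, the variable $T-\E_{P^*}T$ is asymptotically standard normal and $\E_{P^*}\|Z'(Y-\mu)\|^2\le K$. Therefore $\liminf_n\E_{P^*}\phi_n\ge\Phi(c\delta^{1/2}-u_\alpha)$.

Finally, put $\theta=t(s-ZZ's)$, so that $Z'\theta=0$. Since $\E\|\theta-ts\|^2=kt^2$, we have $\|\theta-ts\|\le t^{1/2}$ with probability at least $1-kt$. For such $s$ and large $n$, the vector $\mu+\theta$ belongs to $\Alt(\delta)$. Moreover, $P_{\mu+\theta}$ is within total variation distance $Kt^{1/2}$ of $P_{\mu+ts}$. Averaging over $s$ gives
\[
\sup_{m\in\Alt(\delta)}(\E_m\phi_n-\E_m\psi_n)\ge\E_{P^*}\phi_n-\E_{P^*}\psi_n-o(1),
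\]
which proves the theorem. \qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:flip}.}
We use Cram\'er's theorem \citep[Chapter VIII]{petrov1975}. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with mean $0$, variance $1$, third moment $\kappa_3$ and a moment generating function that is finite near $0$. If $1\le x=o(\ell^{1/4})$, then
\[
P\Big(\ell^{-1/2}\sum_{i\le\ell}\xi_i>x\Big)=\{1-\Phi(x)\}\exp\Big(\frac{\kappa_3x^3}{6\ell^{1/2}}\Big)\{1+o(1)\}.
\]
Choose $x$ with $d\{1-\Phi(x)\}=1/\ell$, so that $x\sim2^{1/2}\ell^{1/5}$. The flipped contributions have $\kappa_3=0$. A union bound gives $P(T_j>x)\le\{1+o(1)\}/\ell$ for $j\ge2$.

The original contributions have $\kappa_3=1$. The expected number of group scores above $x$ is therefore $\ell^{-1}\exp\{x^3/(6\ell^{1/2})\}\{1+o(1)\}$. This tends to infinity, because $x^3/\ell^{1/2}$ is of order $\ell^{1/10}$. The groups are independent, so $P(T_1>x)\to1$. With probability tending to $1$, the sign-flipping $p$-value is thus $1/w\le\alpha$. \qed

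\end{document}
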